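# COMPUTATIONAL COMPLEXITY OF ITERATION DESIGNED FOR ONE PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ have a simple zero $\alpha$. We ask how much efficiency an iteration gains by being designed for $f$ alone. Our iterations are rational, evaluate only near $\alpha$, and take their constants from a field over which $\alpha$ is transcendental. The algebraic dependences among $\alpha,f'(\alpha),f''(\alpha),\dots$ determine a number $\lambda\in[2,\infty]$. For Hermitian iterations which do not straddle the zero, the optimal efficiency times the evaluation cost tends to $\log\lambda$ as that cost grows. Without these two restrictions, we show that the order bound $2^{n-1}$ for $n$ evaluations holds for all $n$ exactly when there is no dependence. It follows that an iteration designed to invert a function $F$ can exceed this bound if and only if $F$ satisfies an algebraic differential equation. In particular, none can do so for the gamma or zeta function.

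## 1. INTRODUCTION

Let $f$ be an analytic function with a simple zero $\alpha$. Kung and Traub [73] define an optimal efficiency $E(f)$. Their assumption (3.5) denies the iteration any special knowledge of $f$, so that $f$ enters only through the cost of evaluating it. If each evaluation costs $c$, they attain efficiency asymptotic to $1/c$. Colbrook [26] has proved their conjecture that $n$ evaluations give order at most $2^{n-1}$, so no general-purpose iteration does better. We ask what happens when the iteration is designed for $f$.

Section 2 describes the iterations we allow. They are rational, have restricted constants, and evaluate near $\alpha$. Section 3 attaches to $f$ a sequence of gaps $d_i$, which records the Taylor coefficients that are algebraic over their predecessors, and a number $\lambda$ defined by the series $\sum d_i\lambda^{-i-1}$. Section 4 shows that the order can be made to grow by any factor less than $\lambda$ per evaluation. Section 5 shows that $\lambda$ is optimal among Hermitian iterations which do not straddle $\alpha$. For two classes of gap sequences it is optimal among all Hermitian iterations. Section 6 admits arbitrary derivative evaluations and characterizes the problems for which special design cannot improve on order $2^{n-1}$. We end with a conjecture, and with an example in which straddling does better than $\lambda$.

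Particular ways of exploiting $f$ are familiar. Vanishing derivatives raise the order of Newton's iteration (Gerlach [94]). A differential equation supplies derivatives cheaply (see, for example, Segura [10]). Superlinear iterations can be accelerated (Ostrowski [66]). Paterson [72] and Kung [73] study iterations designed for one algebraic number.

The upper bounds we know of that count evaluations concern iterations which must work on a whole class of functions. See Brent, Winograd and Wolfe [73], Woźniakowski [76], Colbrook [26] and Castro Marín [26]. There the bad function is chosen after the iteration. Here the function is fixed first and cannot be perturbed, so we replace their perturbations by derivations of the field generated by its Taylor coefficients. The use of Wronskians in Section 6 is closest to Colbrook's argument, and the estimate made there is of a type due to Dwork and Robba [80].

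## 2. BASIC CONCEPTS

Fix a field $K\subset\mathbb R$. A *problem* is a real analytic function $f$ together with a simple zero $\alpha$ which is transcendental over $K$. (If $\alpha$ is algebraic, Newton's iteration on its minimal polynomial needs no evaluation of $f$.)

An *iteration for $f$* is a straight-line program $\varphi$ with input $x$ and constants in $K$. Its steps are arithmetic operations and evaluations $z\mapsto f^{(m)}(z)$. Put $x=\alpha+\varepsilon$ and regard each result as a Laurent series in $\varepsilon$. We require that

(2.1) no divisor is the zero series, and every evaluation point tends to $\alpha$ as $\varepsilon\to0$.

Nothing is required of $\varphi$ on other functions. We may assume that no evaluation is repeated.

Write $v(u)$ for the order in $\varepsilon$ of a series $u$. The *exponent* of a point $z$ tending to $\alpha$ is $v(z-\alpha)=v(f(z))$. The *order* of $\varphi$ is $p(\varphi)=v(\sigma-\alpha)$, where $\sigma$ is the output. Since $\alpha$ is transcendental,

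(2.2) the only element of $K(x)$ which tends to $\alpha$ is $x$.

We call $\varphi$ *Hermitian* if each evaluation of $f^{(m)}(z)$, $m\ge1$, is preceded by that of $f^{(m-1)}(z)$. Iterations using values of $f$ only are Hermitian. We say that $\varphi$ *straddles* if it has evaluation points $z,z'$ for which $(z-\alpha)/(z'-\alpha)$ has a finite negative limit. We consider three families,

$$\Phi_A\supset\Phi_H\supset\Phi_N:$$

all iterations for $f$, the Hermitian ones, and the Hermitian ones which do not straddle.

Let $\varphi$ have $n$ evaluations, each of cost $c$, and $a$ arithmetic operations. The efficiency measure of Kung and Traub [73] is, with binary logarithms,

$$(2.3)\qquad e(\varphi,f)=\frac{\log p(\varphi)}{nc+a}.$$

As in their paper, rounding and truncation errors are ignored. We treat $c$ as a parameter. Taking suprema over the $\varphi\in\Phi$ with $p(\varphi)>1$, put

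$$E(\Phi,f)=\sup e(\varphi,f),\qquad I(\Phi,f)=\sup p(\varphi)^{1/n}.$$

For each $\varphi$, the product $c\,e(\varphi,f)$ increases to $(\log p(\varphi))/n$ as $c\to\infty$. Hence

$$(2.4)\qquad c\,E(\Phi,f)\le\log I(\Phi,f),\qquad \lim_{c\to\infty}c\,E(\Phi,f)=\log I(\Phi,f).$$

It therefore suffices to study $I(\Phi,f)$.

## 3. THE GAP SEQUENCE OF A PROBLEM

Let $g(Y)=\sum_{j\ge0}b_jY^j$ be the local inverse of $f$, so that $b_0=\alpha$. By series reversion,

$$K(b_0,\dots,b_j)=K(\alpha,f'(\alpha),\dots,f^{(j)}(\alpha)).$$

Call the index $j$ *free* if $b_j$ is transcendental over $K(b_0,\dots,b_{j-1})$. List the free indices as $0=k_0<k_1<\cdots$. The *gaps* are $d_i=k_{i+1}-k_i$. Define

$$(3.1)\qquad p_0=1,\qquad p_n=\sum_{i=0}^{n-1}d_i\,p_{n-1-i},$$

$$(3.2)\qquad \boxed{\ \lambda=\lambda(f)=\inf\Big\{s>1:\ \sum_{i\ge0}d_i\,s^{-i-1}\le1\Big\}.\ }$$

We put $\lambda=\infty$ if the set is empty or if there are only finitely many free indices.

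The sequence $p_n$ is nondecreasing. If $\lambda$ is finite, the inequality in (3.2) holds at $s=\lambda$ by monotone convergence, and induction gives $p_n\le\lambda^n$. Since $d_i\ge1$ and $\sum2^{-i-1}=1$,

(3.3) $\lambda\ge2$, with equality exactly when $\alpha,f'(\alpha),f''(\alpha),\dots$ are algebraically independent over $K$.

In the case of equality, $p_n=2^{n-1}$ for $n\ge1$.

In the following examples, $\alpha$ and the coefficients not mentioned are assumed algebraically independent.

**Example 3.1.** (A zero at an inflection point) Let $f''(\alpha)=0$. The gaps are $1,2,1,1,\dots$, and $\lambda=2.246\ldots$ is the largest root of $s^3-2s^2-s+1$.

**Example 3.2.** (An iteration used as a subroutine) Let $S$ be a map with $S(x)=\alpha+O((x-\alpha)^q)$, $q\ge2$, and let $f(x)=x-S(x)$. Then $b_1=1$ and $b_2=\dots=b_{q-1}=0$. The gaps are $q,1,1,\dots$, and

$$\lambda=\tfrac12\Big(q+1+\sqrt{(q-1)^2+4}\,\Big).$$

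For $q=2$ the numbers $p_1,p_2,\dots$ are $2,5,13,34,\dots$.

**Example 3.3.** (A center of symmetry) Let $f(\alpha+\varepsilon)$ be odd in $\varepsilon$. The gaps are $1,2,2,\dots$, and $\lambda=1+\sqrt2$.

## 4. A THEOREM ON ATTAINABLE EFFICIENCY

We use inverse interpolation in which only the free coefficients are unknowns.

Fix $M\ge1$ such that $k_0,\dots,k_{M-1}$ exist. If there is no further free index, let $k_M$ be any integer greater than $k_{M-1}$, and define $d_{M-1}$ accordingly. Let $L$ be the field generated over $K$ by $x$ and the values obtained so far. Any element of $L$ can be computed without another evaluation. Suppose that

(4.1) for each $j<k_M$, some element of $L$ tends to $b_j$;

(4.2) the values $y_l=f(z_l)$ are known at points $z_0,\dots,z_{M-1}\in L$ with finite exponents $w_0>w_1>\dots>w_{M-1}$.

We shall find a point of $L$ with exponent at least $\sum_{i<M}d_iw_i$.

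Put $\beta_i=b_{k_i}$ for $i<M$. For $j<k_M$, the number $b_j$ is a simple root of an equation $R_j(\beta,Y)=0$, where $R_j$ is a polynomial over $K$ involving only the $\beta_i$ with $k_i\le j$. For $j=k_i$ take $R_j=Y-\beta_i$. Let $B_j$ be the analytic function near $\beta$ defined implicitly by this equation and $B_j(\beta)=b_j$.

By (4.1) there is $\theta\in L^M$ tending to $\beta$. For any such $\theta$ put

$$\delta_i=\theta_i-\beta_i,\qquad r_l=\sum_{j<k_M}B_j(\theta)\,y_l^j-z_l.$$

Newton's iteration for $R_j(\theta,Y)=0$, started at the element given by (4.1), approximates $B_j(\theta)$ to any desired order within $L$. Thus $r_l$ can also be approximated to any order within $L$.

Now $B_{k_i}(\theta)-b_{k_i}=\delta_i$. If $j$ is not free, $B_j(\theta)-b_j$ is a combination, with power series coefficients, of the $\delta_i$ with $k_i<j$. Since $z_l=g(y_l)$,

$$(4.3)\qquad r_l=\sum_{i<M}\delta_i\,y_l^{k_i}\big(1+O(y_l)\big)+O\big(y_l^{k_M}\big).$$

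Put $\pi_i=\sum_{j=i}^{M-1}d_jw_j$, with $\pi_M=0$, and $\mu=\min_{i<M}(v(\delta_i)-\pi_i)$. Suppose that $\mu<0$, and let $l$ be the largest index at which the minimum is attained.

The sequence $i\mapsto\pi_i+k_iw_l$ has increments $d_i(w_l-w_i)$. It therefore decreases strictly up to $i=l$ and does not decrease afterwards. The term $i=l$ of (4.3) has order $\mu+\pi_l+k_lw_l$. Every other term has greater order: for $i<l$ by the strict decrease, for $i>l$ by the choice of $l$, and for the remainder because $\mu<0$. Hence

$$v\big(r_l/y_l^{k_l}-\delta_l\big)>v(\delta_l).$$

Subtract from $\theta_l$ a sufficiently good approximation to $r_l/y_l^{k_l}$. This raises $v(\delta_l)$, which was less than $\pi_l$, and changes no other $\delta_i$. After finitely many such corrections $\mu\ge0$, and then $v(\theta_0-\alpha)\ge\pi_0$. The corrections depend on $f$ but not on the value of $x$, so they form a straight-line program. We have proved

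**Lemma 4.1.** *Under (4.1) and (4.2), a point of exponent at least $\sum_{i<M}d_iw_i$ can be computed without further evaluations.*

Let $1<s<\lambda$. Choose $M$ so that

$$(4.4)\qquad \sum_{i<M}d_i\,s^{-i-1}\ge1.$$

If there are only finitely many free indices, take $M$ to be their number and take $k_M$ large. Note that (4.4) forces $k_M\ge2$.

First evaluate $f$ at $x+jf(x)^2$ for $0\le j<k_M$. The divided differences of $g$ formed from these data tend to $b_0,\dots,b_{k_M-1}$, which gives (4.1). Let $\tilde b_1\in L$ tend to $b_1$. The step $z\mapsto z-\tilde b_1f(z)$ raises the exponent. Starting from $x$, it produces $M$ points at which we evaluate $f$ to obtain (4.2).

From then on, apply Lemma 4.1 to the latest $M$ points and evaluate $f$ at the result. The exponents increase strictly because $k_M\ge2$. If one is infinite, we stop with infinite order. Otherwise (4.4) and induction show that the $j$th point has exponent at least $s^{j-M}$. It is obtained with at most $k_M+j$ evaluations.

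Only the initial points share an exponent, and their errors are asymptotic to $\varepsilon$. So the iteration does not straddle. Letting $j\to\infty$ and then $s\to\lambda$, we have

**Theorem 4.1.** *For every problem, $I(\Phi_N,f)\ge\lambda(f)$. Iterations using values of $f$ only suffice.*

**Remark 4.1.** Suppose that there are infinitely many free indices, that $d_0\ge2$, and that the $B_j$ are polynomials over $K$, as in Example 3.2. Then (4.3) holds for all power series $\theta_i$, so we may start from $\theta=0$ and dispense with (4.1). Applying the lemma with $M=1,2,\dots,n$ gives order at least $p_n$ with at most $n$ evaluations.

## 5. THEOREMS ON EFFICIENCY OF HERMITIAN ITERATION

Let $\mathbb F=K(b_0,b_1,\dots)$. We use $t=f(x)$ as local parameter, which does not change $v$. Then $x=g(t)$, and every result of an iteration lies in $\mathbb F((t))$.

The free coefficients form a transcendence basis of $\mathbb F$ over $K$. For a free index $k$, let $\partial_k$ be the $K$-derivation of $\mathbb F$ which takes $b_k$ to 1 and the other free coefficients to 0. It annihilates $b_j$ for all $j<k$. Hence

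$$H_k(Y)=\sum_j(\partial_kb_j)Y^j=Y^k+\text{higher terms}.$$

Let $\partial_k$ act on $\mathbb F((t))$ coefficientwise. For finitely many $c_k\in\mathbb F[[t]]$ put $D=\sum c_k\partial_k$ and $h=\sum c_kH_k$. Then $D$ is a derivation with $Dt=0$, $D\alpha=c_0$ and $v(Du)\ge v(u)$ for all $u$. The chain rule gives

$$(5.1)\qquad D\big(g^{(m)}(y)\big)=h^{(m)}(y)+g^{(m+1)}(y)\,Dy\qquad(v(y)>0).$$

Let $\varphi$ be Hermitian with $n\ge1$ evaluations. Its *nodes* are the values $y=f(z)$ at its evaluation points, each repeated as often as there are evaluations at $z$. By (2.2), $t$ is a node.

Suppose that $h$ vanishes at the nodes, with multiplicity. We claim that $D$ annihilates every result of $\varphi$. First, $Dx=h(t)=0$. Arithmetic operations preserve the kernel of $D$. If $z=g(y)$ is an evaluation point with $Dz=0$, then (5.1) gives $Dy=0$. It then gives $Dg^{(m)}(y)=0$ for each $m$ less than the multiplicity of $y$. For $m\ge1$, the value $f^{(m)}(z)$ is a rational function over $\mathbb Q$ of $g'(y),\dots,g^{(m)}(y)$, and the claim follows by induction.

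In particular $D(\sigma-\alpha)=-c_0$, so

$$(5.2)\qquad p(\varphi)\le v(c_0).$$

We now construct $h$. Assume that the nodes are nonzero, and list them as $y_0,\dots,y_{n-1}$ with orders $w_0\ge\dots\ge w_{n-1}$. A *level* is a maximal set of positions $\{q,\dots,q+r-1\}$ on which $w_i$ is constant. Choose free indices $0=\kappa_0<\kappa_1<\dots<\kappa_n$, not necessarily consecutive ones, and assume that

(5.3) on each level, either the leading coefficients of the nodes have one sign, or $\kappa_{i+1}-\kappa_i$ is odd for $q<i<q+r$.

Put $\pi_i=\sum_{j=i}^{n-1}(\kappa_{j+1}-\kappa_j)w_j$, and seek

$$h=\sum_{i=0}^nu_i\,t^{\pi_i}H_{\kappa_i},\qquad u_0=1,\quad u_i\in\mathbb F[[t]].$$

Consider a level with common order $w$. The sequence $\pi_i+\kappa_iw$ has increments $(\kappa_{i+1}-\kappa_i)(w-w_i)$. It takes its least value $\rho$ exactly for $q\le i\le q+r$. Thus, in $\mathbb F[X][[t]]$,

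$$t^{-\rho}h(t^wX)\equiv\sum_{i=q}^{q+r}u_iX^{\kappa_i}\pmod t.$$

Put $\eta_l=y_l/t^w$. The series $h$ vanishes at the nodes of the level if the $r$ successive divided differences of the left side at $\eta_q,\dots,\eta_{q+r-1}$ vanish.

Over all levels, these conditions are $n$ linear equations in $u_1,\dots,u_n$ with coefficients in $\mathbb F[[t]]$. Modulo $t$ their matrix is block triangular. The diagonal block of a level is singular only if a nonzero real polynomial $U$, with exponents among $\kappa_{q+1},\dots,\kappa_{q+r}$, vanishes at the $r$ nonzero real numbers $\eta_l(0)$, counted with multiplicity.

Descartes' rule of signs excludes this. It allows $U$ at most $r-1$ zeros of any one sign, which settles the first case of (5.3). In the second case, count the sign changes of $U(X)$ and $U(-X)$ together. Two successive nonzero terms contribute exactly one change if they are adjacent in the list of exponents. They contribute at most two if they are two or more places apart. So $U$ has at most $r-1$ nonzero real zeros in all.

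The system is therefore solvable over $\mathbb F[[t]]$. Since $c_0=t^{\pi_0}$, (5.2) yields

**Lemma 5.1.** *If $\varphi$ is Hermitian, its nodes are nonzero, and (5.3) holds, then*

$$p(\varphi)\le\sum_{i=0}^{n-1}(\kappa_{i+1}-\kappa_i)\,w_i.$$

Take $\kappa_i=k_i$. Condition (5.3) holds if $\varphi$ does not straddle, or if $d_1,\dots,d_{n-1}$ are odd. In either case we show by induction on $n$ that $p(\varphi)\le p_n$. The case $n=0$ is (2.2).

The point of the $(j+1)$st evaluation is the output of an iteration of the same kind with $j$ evaluations. Its exponent is thus at most $p_j$, and in particular its node is nonzero. Sorting gives $w_i\le p_{n-1-i}$. From Lemma 5.1 and (3.1) we have

**Theorem 5.1.** *Let $\varphi$ be Hermitian with $n$ evaluations, and suppose that $k_n$ exists. If $\varphi$ does not straddle, or if $d_1,\dots,d_{n-1}$ are odd, then $p(\varphi)\le p_n$.*

Example 3.1 needs a further argument. Suppose that there are infinitely many gaps, all equal to 1 except possibly $d_m$. We show by induction that $p(\varphi)\le\lambda^n$ for every Hermitian $\varphi$. As above, $w_i\le\lambda^{n-1-i}$.

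If no level contains both $m-1$ and $m$, then (5.3) holds with $\kappa_i=k_i$, and $p(\varphi)\le\sum d_i\lambda^{n-1-i}\le\lambda^n$.

Otherwise the level containing $m$ begins at some $q<m$. Use the free indices

$$0,\ 1,\ \dots,\ q,\ m+d_m,\ m+d_m+1,\ \dots.$$

Their only difference greater than 1 is at position $q$, where (5.3) imposes no condition. Since $w_q=w_m$, the lemma gives

$$p(\varphi)\le\sum_{i<n}d_iw_i+(m-q)\,w_m.$$

Attach one copy of $w_m$ to each term with $q\le i<m$. For these $i$,

$$d_iw_i+w_m=2w_m\le2\lambda^{n-1-m}\le\lambda^{n-1-i}.$$

So again $p(\varphi)\le\lambda^n$. Together with Theorems 4.1 and 5.1 and (2.4), this gives

**Theorem 5.2.** *For every problem,*

$$I(\Phi_N,f)=\lambda(f),\qquad \lim_{c\to\infty}c\,E(\Phi_N,f)=\log\lambda(f).$$

*The same equalities hold for the family $\Phi_H$ if all the gaps $d_1,d_2,\dots$ are odd, or if at most one gap exceeds 1.*

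Given $\lambda\in[2,\infty)$, expand $\frac12\big(1-\frac1{\lambda-1}\big)$ greedily as $\sum_{i\ge0}m_i\lambda^{-i-1}$ with integers $m_i\ge0$. The odd gaps $d_i=1+2m_i$ then satisfy $\sum d_i\lambda^{-i-1}=1$. If $K$ is countable, every set of indices containing 0, finite or infinite, is the set of free indices of some problem. Indeed, we may take the free $b_j$ bounded and algebraically independent, and the others equal to 1. Hence we have

**Corollary 5.1.** *If $K$ is countable, every value in $[1,\infty]$ occurs as $\lim_{c\to\infty}c\,E(\Phi_H,f)$ for some problem $f$.*

**Remark 5.1.** In Example 3.2, Remark 4.1 and Theorem 5.1 show that the best order obtainable from $n$ calls of $S$ is exactly $p_n$. Plain repetition gives only $q^n$.

**Remark 5.2.** The Hermitian condition cannot be omitted. Let $f''(\alpha)=\alpha$ and $f^{(j)}(\alpha)=0$ for $3\le j\le N+1$, the other indices being free. The gaps are $1,N+1,1,1,\dots$, so $\lambda\sim\sqrt N$. Yet the single evaluation $f''(x)$ approximates $\alpha$ with order $N$.

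## 6. THEOREMS ON ITERATION WITH ARBITRARY DERIVATIVES

Write $f(T)=\sum_{i\ge1}a_i(T-\alpha)^i$, and suppose that $\alpha,a_1,a_2,\dots$ are algebraically independent over $K$. Let $\varphi\in\Phi_A$ have $n\ge1$ evaluations. We shall show that $p(\varphi)\le2^{n-1}$.

As long as only derivatives of positive order have been evaluated, all at $x$, the data have algebraically independent limits. The only element of their field which tends to $\alpha$ is then $x$. Hence every evaluation up to and including the first value of $f$ is made at $x$, and we may assume that $f(x)$ comes first. If $f$ itself is never evaluated, the order is at most 1.

Let $\mathcal O=\mathbb F[[\varepsilon]]$, and let $h=\sum\eta_i(T-\alpha)^i\in\mathcal O[T]$ satisfy $h(x)=0$. Put $\xi=-h(\alpha)/a_1$, so that $v(\xi)\ge1$. By independence, there is a $K$-derivation $D_h$ of $\mathbb F((\varepsilon))$, acting termwise, with

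$$D_h\alpha=\xi,\qquad D_h\varepsilon=-\xi,\qquad D_ha_i=\eta_i+(i+1)a_{i+1}\xi.$$

It satisfies $D_hx=0$ and $v(D_hu)\ge v(u)$. Differentiating the Taylor series gives, for $z$ tending to $\alpha$,

$$(6.1)\qquad D_h\big(f^{(m)}(z)\big)=h^{(m)}(z)+f^{(m+1)}(z)\,D_hz.$$

For $1\le j\le n$, let $L_j$ be the field generated over $K$ by $x$ and the first $j$ values. Each evaluation $f^{(m)}(z)$ defines a linear functional $h\mapsto h^{(m)}(z)$. Let $V_j$ consist of the polynomials over $L_j\cap\mathcal O$ annihilated by the first $j$ functionals. With $W$ denoting the Wronskian in $T$, put

$$S_j(r)=\min\big\{v\big(W(h_1,\dots,h_r)(\alpha)\big):\ h_1,\dots,h_r\in V_j\big\}.$$

We prove by induction on $j$ that

$$(6.2)\qquad S_j(r)\le r\,2^{j-1}\qquad\text{for all }r\ge1.$$

For $j=1$, take $h_i=(T-x)^i$. Their Wronskian is a nonzero constant times $(T-x)^r$.

Assume (6.2) for $j$, and let $h\in V_j$ attain $P=S_j(1)$. By (6.1), $D_h$ annihilates $L_j$, while $v(D_h\alpha)=P$ is finite. Thus $\alpha$ is transcendental over $L_j$. For $u\in L_j(T)$ we have $D_h(u(\alpha))=u'(\alpha)D_h\alpha$, whence

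$$(6.3)\qquad v(u'(\alpha))\ge v(u(\alpha))-P.$$

Let $j<n$, and let $h_0,\dots,h_r\in V_j$ attain $S_j(r+1)$. The next functional takes values in $L_j\cap\mathcal O$ on these polynomials. Number them so that its value on $h_0$ has least order. Subtracting multiples of $h_0$, we may assume that $h_1,\dots,h_r\in V_{j+1}$. These operations change the Wronskian at most in sign.

Put $W_0=1$, $W_i=W(h_1,\dots,h_i)$ and $u_i=W_i/W_{i-1}$. The classical factorization of the differential operator with solutions $h_1,\dots,h_r$ reads

$$\frac{W(h_1,\dots,h_r,h_0)}{W_r}=\Big(\frac d{dT}-\frac{u_r'}{u_r}\Big)\cdots\Big(\frac d{dT}-\frac{u_1'}{u_1}\Big)h_0.$$

By (6.3), each factor lowers the order of the value at $\alpha$ by at most $P$. Also $v(h_0(\alpha))\ge P$. Therefore

$$S_{j+1}(r)\le v(W_r(\alpha))\le S_j(r+1)+(r-1)P\le r\,2^j,$$

which completes the induction.

Finally, apply (6.3) with $j=n$ and $u=T-\sigma$. This gives $p(\varphi)\le S_n(1)$, and we have

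**Theorem 6.1.** *If $\alpha,f'(\alpha),f''(\alpha),\dots$ are algebraically independent over $K$, every iteration for $f$ with $n\ge1$ evaluations has order at most $2^{n-1}$.*

From (2.4), (3.3) and Theorems 4.1 and 6.1 we have

**Corollary 6.1.** *For every problem the following are equivalent.*

1. *The numbers $\alpha,f'(\alpha),f''(\alpha),\dots$ are algebraically independent over $K$.*
2. *For all $n\ge1$, every iteration for $f$ with $n$ evaluations has order at most $2^{n-1}$.*
3. *$E(\Phi_A,f)\le1/c$ for all $c$.*

Independence is hard to establish at one particular zero. It is much easier for the family of equations $F(x)=y$, where $F$ is a fixed nonconstant real analytic function on an interval.

An *iteration for inverting $F$* is a straight-line program with inputs $x,y$, arbitrary real constants, and evaluations of $F$ and its derivatives. We say that it has order at least $p$ if, for uncountably many $\alpha$, it satisfies (2.1) and $v(\sigma-\alpha)\ge p$ when $y=F(\alpha)$. Let $E(F)$ be the supremum of (2.3) over these iterations.

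Suppose first that $F$ satisfies no algebraic differential equation. The constants of a given iteration generate a countable field $K_0$. For each nonzero polynomial $Q$ over $K_0$, the analytic function $Q(T,F(T),F'(T),\dots)$ has at most countably many zeros. So for all but countably many $\alpha$, the numbers $\alpha,F(\alpha),F'(\alpha),\dots$ are algebraically independent over $K_0$. Theorem 6.1 then applies with $f=F-F(\alpha)$ and $K=K_0(F(\alpha))$. The general-purpose iterations of Kung and Traub [74] attain its bound.

Suppose instead that $Q(T,F,\dots,F^{(k)})=0$. Take $k$ least, and then $Q\ne0$ of least degree in its last variable. The derivative $Q_*$ of $Q$ in that variable does not vanish identically on $F$. Differentiating the equation expresses $Q_*F^{(k+1)}$ as a polynomial in $T,F,\dots,F^{(k)}$.

Let $\alpha$ avoid the isolated zeros of $Q_*F'$. Comparing Taylor coefficients at $x$ yields $F^{(j)}(x)$ for all $j<p$ from $F(x),\dots,F^{(k)}(x)$, in $O(p^3)$ operations. The one-point iteration $\gamma_p$ of Kung and Traub [73, Section 4] obtains order $p$ from these values in $O(p^3)$ more. Taking $p=\lfloor c^{1/3}\rfloor$, we have

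**Theorem 6.2.** *Let $F$ be nonconstant and real analytic on an interval.*

1. *If $F$ satisfies no algebraic differential equation, the optimal order for inverting $F$ with $n\ge1$ evaluations is $2^{n-1}$. Moreover $E(F)\le1/c$, and $E(F)\sim1/c$ as $c\to\infty$.*
2. *If $F$ satisfies such an equation of order $k$, every order is attainable with $k+1$ evaluations. Moreover $E(F)\ge\zeta_F(\log c)/c$ for a constant $\zeta_F>0$ and all large $c$.*

**Remark 6.1.** The gamma function satisfies no algebraic differential equation (Hölder [1887]), nor does the Riemann zeta function (see Ostrowski [1920]). Thus the Kung–Traub iterations have optimal order for inverting these functions, even among the rational iterations designed for them which evaluate near the solution. The exponential, error and Bessel functions fall under part 2, where we have no matching upper bound.

**Remark 6.2.** Colbrook's theorem allows arbitrary rules for combining the data. For a single $F$ some restriction on the rules is unavoidable, since $F^{-1}$ would otherwise be a rule.

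## 7. A CONJECTURE

Theorem 5.2 leaves open whether straddling helps in Example 3.3. We expect that it does not help when the special knowledge consists only of the values of certain coefficients.

**Conjecture 7.1.** *If $f^{(j)}(\alpha)\in K$ for every index $j$ which is not free, then $I(\Phi_H,f)=\lambda(f)$.*

The next section shows that some hypothesis is needed.

## 8. AN EXAMPLE

Let $K=\mathbb Q$ and $f(\alpha+\varepsilon)=\varepsilon+\psi(\varepsilon)$, where $\psi(\varepsilon)=\sum_{k\ge5}a_k\varepsilon^k$ is to be chosen. Evaluate $f$ at

$$z_0=x,\qquad z_1=x+f(x),\qquad z_2=x-4f(x).$$

The errors of these points are $\varepsilon_0=\varepsilon$, $\varepsilon_1=2\varepsilon+\psi(\varepsilon)$ and $\varepsilon_2=-3\varepsilon-4\psi(\varepsilon)$, so the iteration straddles. With $(\omega_0,\omega_1,\omega_2)=(-5,\ 1/8,\ -1/243)$, take the output

$$\sigma=\frac{\sum_j\omega_j\,(z_j-f(z_j))}{\sum_j\omega_j}=\alpha-\frac{\sum_j\omega_j\,\psi(\varepsilon_j)}{\sum_j\omega_j}.$$

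The coefficient of $\varepsilon^k$ in $\sum_j\omega_j\psi(\varepsilon_j)$ is $\chi(k)a_k+G_k$, where

$$\chi(k)=-5+2^{k-3}+(-3)^{k-5}$$

and $G_k$ is a polynomial over $\mathbb Q$ in $a_5,\dots,a_{k-4}$, equal to zero for $k\le8$. The first values of $\chi$ are given in Table 8.1.

| $k$ | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|
| $\chi(k)$ | 0 | 0 | 20 | 0 | 140 |

Table 8.1

For $k\ge9$ we have $3^{k-5}>2^{k-3}-5>0$, so $\chi(k)\ne0$.

Choose $\alpha,a_5,a_6,a_8$ and all $a_k$ with $k\ge1001$ to be bounded and algebraically independent. Put $a_7=0$, and $a_k=-G_k/\chi(k)$ for $9\le k\le1000$. Then three values of $f$ give order at least 1001, so $I(\Phi_H,f)>10$.

The gaps of this problem are $5,1,2,993,1,1,\dots$, and only one of them is even. By Theorem 5.1, a Hermitian iteration with three evaluations which does not straddle has order at most $p_3=137$. At $s=8$ the series in (3.2) is less than $0.89$. Hence

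$$I(\Phi_N,f)=\lambda(f)\le8<10<I(\Phi_H,f).$$
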